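\documentclass[10pt,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calE}{\mathcal{E}}

\title{When Differential Privacy Forces Information Leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A differentially private mapping may leak much information when the entries of
a database are correlated. We show that differential privacy can also be the
cause of the leakage. For certain counting queries and a correlated prior, the
same small distortion is attained by a differentially private mapping and by a
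mapping whose output is independent of one individual's secret. Yet every
differentially private mapping of comparable distortion leaks almost the whole
entropy of that secret. We then determine how large this effect can be when the
distortion is a metric on query answers. Consider $n$ entries, a secret with $k$
values, and a distortion attainable under $\epsilon$-differential privacy, and
allow the differentially private mapping $K$ times this distortion. For
$\epsilon\le1$, $K\ge2$ and $\epsilon n$ above a constant multiple of $\log K$,
its unavoidable excess leakage is $\Theta(\min\{\epsilon n/K,\log(1+k/K)\})$ in
the worst case. If $k\ge3K$ and $\epsilon n\ge3k$, it is within four nats of
$\log(k/K)-\log\log(k/K)$. Finally, suppose that the secret is uniform and that
zero leakage and $\epsilon$-differential privacy, $\epsilon\le1$, are separately
attainable. Obtaining zero leakage and $2\epsilon$-differential privacy together
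then costs a worst-case factor $\Theta(k/\epsilon)$ in distortion.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

A curator who answers a query about a database can offer two kinds of
protection. Differential privacy \cite{DMNS} limits the influence of each entry
on the output. Privacy against statistical inference, as formulated by Calmon
and Fawaz \cite{CF}, limits what an adversary who knows the prior learns about a
secret. Calmon and Fawaz proved that the first does not imply the second: under
a correlated prior, a counting query with Laplace noise can leak arbitrarily
many bits \cite[Thm.~4]{CF}.

The natural response is to ask for both. Their example does not rule this out,
because the secret there determines the query answer, so that any accurate
release must leak. In this paper we ask whether the two requirements can
actually conflict. Suppose that one mapping is accurate and differentially
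private, and that another is equally accurate and leaks nothing about the
secret. Is there a mapping that is nearly as accurate, is differentially
private, and leaks little?

In general there is not. When other people's entries are informative about an
individual's secret, the curator may be able to cancel this information with a
small, well-aimed change to the answer. Aiming the change requires looking at
the secret, and differential privacy restricts exactly this.

\subsection{Contributions}

We make three contributions, all for a known prior and a distortion given by a
metric on the query answers. First, we construct counting queries and a
correlated prior for which zero leakage and differential privacy are each
attainable with vanishing relative distortion. For fixed $\epsilon$ and
vanishing $\delta$, every $(\epsilon,\delta)$-differentially private mapping
with vanishing relative distortion leaks a $1-o(1)$ fraction of the entropy of
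the secret (Theorem~\ref{thm:lower} and Example~\ref{ex:cont}). The secret is
part of a single entry.

Second, we show that this construction is essentially the worst possible. We
define the \emph{forced leakage} as the largest excess leakage that
$\epsilon$-differential privacy can impose when it is granted $K$ times a
distortion that it is able to attain. For $n$ entries and a $k$-valued secret,
with $\epsilon\le1$, $K\ge2$ and $\epsilon n\ge C\log K$, it has order
\[
 \min\Big\{\frac{\epsilon n}{K},\ \log\Big(1+\frac kK\Big)\Big\}.
\]
For $k\ge3K$ and $\epsilon n\ge3k$ we find it up to an additive constant
(Theorem~\ref{thm:main}). The condition $\epsilon n\ge C\log K$ is needed up to
the value of $C$, since the forced leakage is zero when $\epsilon n\le\log K$.
The upper bounds hold for every query and every finite metric space, and they
are attained by post-processing.

Third, we consider exact independence between the secret and the output, under
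which all the leakage metrics of \cite{CF} vanish. Suppose that independence and
$\epsilon$-differential privacy are attainable at the same distortion. For a
uniform secret and $\epsilon\le1$, a factor of order $k/\epsilon$ in distortion
always suffices to combine independence with $2\epsilon$-differential privacy,
and is sometimes necessary (Theorems~\ref{thm:perfect} and
\ref{thm:perfectlower}).

\subsection{Related Work}

Besides \cite{CF}, the effect of correlation on differential privacy was studied
by Kifer and Machanavajjhala \cite{KM} and by Ghosh and Kleinberg \cite{GK}.
General bounds on the leakage of differentially private mappings, including the
bound $O(\epsilon n)$, appear in \cite{MMPRTV,De,Alvim}. These works concern how
much such a mapping \emph{may} leak. We bound how much the \emph{best} such
mapping must leak, relative to an unconstrained mapping.

The closest earlier work treats the two requirements together. Mir \cite{Mir}
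and Wang, Ying and Zhang \cite{WYZ} take the secret to be the whole database,
and show that rate-distortion optimal mappings have differential privacy
guarantees. For Hamming distortion in a certain range, \cite{WYZ} bounds how far
these guarantees are from optimal. Shokri \cite{Shokri} optimizes under both a
differential constraint and a constraint on the adversary's estimation error,
and reports experiments in which the combination costs no more than the costlier
of the two. Sun and Tay \cite{ST} meet local differential privacy and
information privacy constraints by concatenating two mappings. We do not know of
an earlier characterization of the worst-case cost of combining the
requirements.

Wang, Basciftci and Ishwar \cite{WBI} characterized the priors for which a
mapping that sees the secret can outperform one that does not. Our lower bounds
rest on the same distinction, and the prior in Theorem~\ref{thm:perfectlower} is
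built on their symmetric pair. Remark~\ref{rem:op} gives the worst-case size of
their gap for metric distortions. Our proofs also use the exponential mechanism
\cite{MT}, the link between Lipschitz mappings and transport distance from
\cite{DHPRZ}, and the averaging idea behind the Steiner point of a convex body
\cite{PY}.

Section~\ref{sec:setup} gives the model. Section~\ref{sec:form} defines the
forced leakage and introduces our example. Section~\ref{sec:results} proves the
main bounds. Section~\ref{sec:compare} turns to the other privacy metrics and to
exact independence, and Section~\ref{sec:concl} concludes.

\section{General Setup and threat model}\label{sec:setup}

All alphabets are finite, logarithms are natural, and $[k]=\{1,\dots,k\}$.

\subsection{General setup}

Alice holds a database $Y=(Y_1,\dots,Y_n)\in\calX^n$ with prior $p_Y$. Her
secret is a feature $S=\sigma(Y)\in[k]$. Bob asks for the value of a query
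$f:\calX^n\to\calU$, where $\calU$ carries a metric $\rho$. A choice of
$\calX,p_Y,\sigma,f$ and $(\calU,\rho)$ is called an \emph{instance}.

\begin{defn}
A \emph{mapping} is a channel $p_{U|Y}$ from $\calX^n$ to $\calU$. Its
\emph{distortion} is $\E[\rho(f(Y),U)]$.
\end{defn}

\begin{defn}[\cite{DMNS,DKMMN}]
A mapping is $(\epsilon,\delta)$-\emph{differentially private} if
\[
 \Pr(U\in\calE\mid Y=y)\le e^\epsilon\Pr(U\in\calE\mid Y=y')+\delta
\]
for all $\calE\subseteq\calU$ and all $y,y'\in\calX^n$ that differ in one entry.
When $\delta=0$ we call it $\epsilon$-differentially private.
\end{defn}

Throughout, $\epsilon>0$. Passing the output through a fixed channel preserves
differential privacy. Changing the entries one at a time shows that an
$\epsilon$-differentially private mapping satisfies
\begin{equation}\label{eq:group}
 p_{U|Y}(u|y)\le e^{\epsilon n}p_{U|Y}(u|y')\qquad\text{for all }u,y,y'.
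\end{equation}

\subsection{Threat model}

We use the adversary of \cite{CF}. Bob knows the prior and the mapping, and
predicts $S$ under the self-information cost. His expected gain from seeing $U$
is the average information leakage $I(S;U)$, which we simply call the
\emph{leakage}. Differential privacy thus refers to the entries of $Y$, and
leakage refers to $S$. The comparison in \cite{CF} is the case in which $S$ is
the whole database.

\section{A formulation for the cost of differential privacy}\label{sec:form}

\subsection{Forced leakage as an optimization problem}

Fix an instance. Let $L(\Delta)$ be the least leakage of a mapping with
distortion at most $\Delta$. This is the value of the convex program in
\cite[Thm.~1]{CF}. Let $L_\epsilon(\Delta)$ be the same minimum over
$\epsilon$-differentially private mappings, with $L_\epsilon(\Delta)=\infty$ if
none has distortion at most $\Delta$.

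\begin{defn}
For $K\ge1$, the \emph{forced leakage} is
\[
 F(k,n,\epsilon,K)=\sup\big\{L_\epsilon(K\Delta)-L(\Delta)\big\},
\]
where the supremum is over all instances with $n$ entries and $S\in[k]$, and all
$\Delta>0$ such that $L_\epsilon(\Delta)<\infty$.
\end{defn}

The definition favors differential privacy in two ways. The target distortion
must be one that a differentially private mapping attains, and the mapping may
then exceed it by a factor $K$. The function $F$ is nondecreasing in $k$, and a
constant secret shows that $F\ge0$. We first record two situations in which
nothing is forced.

\begin{prop}\label{prop:none}
Suppose that $L_\epsilon(\Delta)<\infty$.
\begin{enumerate}
\item[(a)] If $f(Y)$ is a function of $S$, then
$L_\epsilon(3\Delta)\le L(\Delta)$.
\item[(b)] If $\epsilon n\le\log K$, then $L_\epsilon(K\Delta)=0$. Hence
$F(k,n,\epsilon,K)=0$ in this range.
\end{enumerate}
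\end{prop}
\begin{proof}
Let $V$ be the output of an $\epsilon$-differentially private mapping with
distortion at most $\Delta$, let $U$ attain $L(\Delta)$, and put $X=f(Y)$.

For (a) we use the standard device of posterior sampling. Draw $X'$ from
$p_{X|V}(\cdot|V)$, and then draw $W$ from $p_{U|X}(\cdot|X')$. The output $W$
is a post-processing of $V$. The pair $(X',V)$ has the law of $(X,V)$, and
$(X',W)$ has the law of $(X,U)$. Therefore $\E[\rho(X,W)]\le3\Delta$ and
$I(S;W)\le I(X';W)=I(X;U)\le I(S;U)$.

For (b), run the mapping that produces $V$ on a fixed database. The output is
independent of $Y$, and by \eqref{eq:group} its distortion is at most
$e^{\epsilon n}\Delta$.
\end{proof}

Part (a) covers the case in which the secret is the whole database. To find a
conflict with $K\ge3$, we need a secret that does not determine the answer.

\subsection{A counting query example}

\begin{example}[Item counts]\label{ex:main}
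Each entry is a pair $Y_i=(A_i,S_i)$, consisting of a set of items
$A_i\subseteq[k]$ and a private favorite item $S_i\in[k]$. Bob asks the $k$
counting queries
\[
 f_j(Y)=|\{i:j\in A_i\}|,\qquad j\in[k].
\]
The answer space is $\calU=\{0,\dots,n\}^k$ with the $\ell_1$ metric. The secret
is $S=S_1$.

The prior depends on an integer $1\le m<k$, a number $t\in(0,1]$ and a
distribution $\pi$ on $[k]$. A set $A$ is drawn from the uniform distribution
$Q$ on the $m$-element subsets of $[k]$, and $A_i=A$ for every $i$. Given $A$,
the favorites are independent, with
\[
 \Pr(S_i=s\mid A)=\frac tm\one\{s\in A\}+(1-t)\pi(s).
\]
Thus $f(Y)=n\one_A$, where $\one_A$ is the indicator vector of $A$. Whenever we
use this example, the target distortion is $\Delta=2tn$.
\end{example}

Each privacy requirement can be met separately at this distortion.

\begin{lem}\label{lem:separate}
In Example~\ref{ex:main}, $L(\Delta)=0$. Moreover, $L_\epsilon(\Delta)<\infty$
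whenever
\begin{equation}\label{eq:size}
 \epsilon n\ge2\log\Big(\frac mt\binom km\Big).
\end{equation}
\end{lem}
\begin{proof}
Let $Q_s$ be uniform on the $m$-element sets that contain $s$. Then
\begin{equation}\label{eq:joint}
 \Pr(A=a,S=s)=\frac tkQ_s(a)+(1-t)\pi(s)Q(a).
\end{equation}
Given $S=s$, the law of $A$ is therefore $\omega_sQ_s+(1-\omega_s)Q$, where
$\omega_s=t/(kp_S(s))$.

This law can be generated as follows. Draw $A'\sim Q$. With probability
$1-\omega_s$, keep it. Otherwise insert $s$, if it is absent, in place of a
uniformly chosen element. By symmetry the second branch has law $Q_s$. We obtain
a joint law of $(S,A,A')$ in which $A'$ is independent of $S$ and
\[
 \E\|\one_A-\one_{A'}\|_1\le2\sum_sp_S(s)\omega_s=2t.
\]
Alice samples $A'$ conditionally on $(S,A)$ and releases $n\one_{A'}$. This
proves that $L(\Delta)=0$.

For the second claim, select an $m$-element set $a$ with probability
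proportional to $\exp(\frac\epsilon2|\{i:A_i=a\}|)$, and release $n\one_a$. This
is an exponential mechanism \cite{MT}. One entry changes each weight, and the
sum of the weights, by a factor of at most $e^{\epsilon/2}$, so the mapping is
$\epsilon$-differentially private. It selects a set other than $A$ with
probability at most $\binom kme^{-\epsilon n/2}$, and the error is then at most
$2mn$. Under \eqref{eq:size} the distortion is at most $2tn$.
\end{proof}

\begin{remark}
For larger $n$, ordinary noise addition also meets the target. Add independent
integer noise with probabilities proportional to $e^{-\epsilon|z|/k}$ to the
counts, and truncate to $\{0,\dots,n\}$. This is $\epsilon$-differentially
private and has expected error at most $k^2/\epsilon$ on every database.
\end{remark}

\section{Forced leakage results}\label{sec:results}

We first bound the leakage in Example~\ref{ex:main} from below. We then prove
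two upper bounds for all instances, and show that the bounds match.

\subsection{Leakage of every accurate differentially private mapping}

Given an output $U$ in Example~\ref{ex:main}, let $B\subseteq[k]$ index its $m$
largest coordinates, with ties broken by index. Since $|A|=|B|$, we may write
$R=\E|A\setminus B|=\E|B\setminus A|$.

\begin{lem}\label{lem:decode}
Consider an $(\epsilon,\delta)$-differentially private mapping in
Example~\ref{ex:main} with distortion at most $K\Delta$. Then $R\le2Kt$. In
addition, for every $\calE\subseteq\calU$ and every pair $(a,s)$ of positive
probability,
\begin{align}
 \Pr(U\in\calE\mid A=a,S=s)&\le e^\epsilon\Pr(U\in\calE\mid A=a)+\delta,
 \label{eq:blind1}\\
 \Pr(U\in\calE\mid A=a)&\le e^\epsilon\Pr(U\in\calE\mid A=a,S=s)+\delta.
 \label{eq:blind2}
\end{align}
\end{lem}
\begin{proof}
Match the elements $j\in A\setminus B$ with the elements $j'\in B\setminus A$.
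Each matched pair has $U_j\le U_{j'}$, so it contributes
$(n-U_j)+U_{j'}\ge n$ to $\|U-n\one_A\|_1$. Hence $nR\le K\Delta=2Ktn$.

Given $A=a$, the entries $Y_2,\dots,Y_n$ are independent of $S$. Apply
differential privacy to the first entry and average over the others. For every
$s'$ that is possible given $A=a$, this yields
\[
 \Pr(U\in\calE\mid A=a,S=s)\le e^\epsilon\Pr(U\in\calE\mid A=a,S=s')+\delta,
\]
and the same inequality with $s$ and $s'$ exchanged. Averaging $s'$ over
$p_{S|A}(\cdot|a)$ gives \eqref{eq:blind1} and \eqref{eq:blind2}.
\end{proof}

\begin{thm}\label{thm:lower}
In Example~\ref{ex:main}, every $(\epsilon,\delta)$-differentially private
mapping with distortion at most $K\Delta$ satisfies the following.
\begin{enumerate}
\item[(a)] If $t=1$, then
\[
 I(S;U)\ge\Big(1-\delta-\frac{2e^\epsilon K}{m}\Big)\log\frac km-\log2.
\]
\item[(b)] If $m=\lfloor k/2\rfloor$, $\pi$ is the point mass at $k$,
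$t\le k/(128e^\epsilon K)$ and $\delta\le1/8$, then $I(S;U)\ge t/16$.
\end{enumerate}
\end{thm}
\begin{proof}
In (a), the secret is uniform on $[k]$, and given $A$ it is uniform on $A$. By
\eqref{eq:blind1},
\[
 P_e:=\Pr(S\notin B)
 =\sum_aQ(a)\frac1m\sum_{s\in a}\Pr(s\notin B\mid A=a,S=s)
 \le\delta+\frac{e^\epsilon R}{m}\le\delta+\frac{2e^\epsilon K}{m}.
\]
Conditioning on whether $S\in B$ gives
$H(S|U)\le\log2+(1-P_e)\log m+P_e\log k$. Subtracting this from $H(S)=\log k$
proves (a).

In (b), fix $s<k$. By \eqref{eq:joint}, $p_S(s)=t/k$, and the law of $A$ given
$S=s$ is $Q_s(a)=\frac kmQ(a)\one\{s\in a\}$. Since $2\le k/m\le3$,
\eqref{eq:blind1} gives
\[
 \Pr(s\notin B\mid S=s)\le\delta+3e^\epsilon\Pr(s\in A\setminus B).
\]
We also have $\Pr(s\in B)\le\frac12+\Pr(s\in B\setminus A)$. Put
$\nu_s=\Pr(s\in B\mid S=s)-\Pr(s\in B)$. Averaging the last two inequalities
over $s<k$,
\[
 \frac1{k-1}\sum_{s<k}\nu_s\ge\frac12-\delta-\frac{4e^\epsilon R}{k-1}
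 \ge\frac38-\frac{16e^\epsilon Kt}{k}\ge\frac14.
\]
Pinsker's inequality and convexity now give
\[
 I(S;U)\ge\sum_{s<k}\frac tkD(p_{U|S=s}\|p_U)
 \ge\frac{2t}k\sum_{s<k}\nu_s^2\ge\frac{2t(k-1)}{16k}\ge\frac t{16}.\qedhere
\]
\end{proof}

\begin{example}[Item counts continued]\label{ex:cont}
Take $t=1$, $m=\lceil\log k\rceil$ and any $n$ satisfying \eqref{eq:size}. Call
the distortion divided by $2mn$ the relative distortion. By
Lemma~\ref{lem:separate}, relative distortion $1/m$ is attained with zero
leakage, and also with $\epsilon$-differential privacy. By
Theorem~\ref{thm:lower}(a), every $(\epsilon,\delta)$-differentially private
mapping with relative distortion at most $\xi$ leaks at least
\[
 (1-\delta-2e^\epsilon\xi)(\log k-\log m)-\log2.
\]
For fixed $\epsilon$, as $k\to\infty$ and $\xi,\delta\to0$, this is
$(1-o(1))H(S)$.
\end{example}

Here zero leakage requires exchanging at most one item, namely the favorite of
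the first individual. A differentially private mapping cannot single out that
item, so it must discard a constant fraction of $A$ to remove it reliably. This
is consistent with the guarantee of differential privacy, since Bob could learn
$A$ from the other entries.

\subsection{An upper bound in terms of the secret}

The next lemma says that if $V$ is close to a variable $U$ with small leakage,
then the leakage of $V$ can be reduced without access to either $U$ or $S$.

\begin{lem}\label{lem:post}
Let $S\in[k]$ and $U,V\in\calU$ be jointly distributed, with
$\E[\rho(U,V)]\le\eta$. For all $\eta,d,\theta>0$ there is a channel $p_{W|V}$
on $\calU$ such that, with $S\to V\to W$, we have $\E[\rho(V,W)]\le d$ and
\[
 I(S;W)\le I(S;U)+\log\min\Big\{1+\frac{k\eta}{2d},\
 e^\theta+\frac{2k\eta}{\theta d}\Big\}.
\]
\end{lem}
\begin{proof}
Put $\kappa=d/(2\eta)$. Let $(\alpha,\beta)$ be whichever of $(1,1/(4\kappa))$
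and $(e^\theta,1/(\theta\kappa))$ has the smaller value of $\alpha+k\beta$. We
must find a channel with $\E[\rho(V,W)]\le d$ and
\[
 -H(S|W)\le M:=-H(S|U)+\log(\alpha+k\beta).
\]

\emph{Step 1: duality.} We have $-H(S|W)=\sup_q\E[\log q_W(S)]$, where $q$
ranges over families $(q_w)_{w\in\calU}$ of strictly positive distributions on
$[k]$. The expectation is continuous, linear in the channel and concave in $q$.
The channels with $\E[\rho(V,W)]\le d$ form a nonempty compact convex set. By
the minimax theorem \cite{Sion}, we may therefore choose the channel after $q$.
For fixed $q$ the problem is a linear program. By Lagrange duality, it suffices
to find, for each $q$ and each $\lambda\ge0$, an unconstrained channel with
\begin{equation}\label{eq:goal}
 \E[\log q_W(S)+\lambda\rho(V,W)]\le M+\lambda d.
\end{equation}

\emph{Step 2: choice of the channel.} For $v\in\calU$ and a distribution $\tau$
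on $\calU$, define $c(v,\tau)\in\mathbb R^k$ by
\[
 c_s(v,\tau)=\sum_w\tau(w)\big[\log q_w(s)+\lambda\rho(v,w)\big].
\]
Let $\Lambda(c)=\log\sum_se^{c_s}$. Choose $\tau_v$ to minimize
$\Lambda(c(v,\tau))$, and take $p_{W|V}(\cdot|v)=\tau_v$. Write
$c(v)=c(v,\tau_v)$ and
\[
 r_v(s)=\exp\big(c_s(v)-\Lambda(c(v))\big).
\]
Thus $r_v$ is a strictly positive distribution on $[k]$, and it is the gradient
of $\Lambda$ at $c(v)$. Comparing $\tau_v$ with the point mass at $v$ shows that
$\Lambda(c(v))\le0$. The left side of \eqref{eq:goal} is therefore
\begin{equation}\label{eq:rv}
 \E[c_S(V)]\le\E[\log r_V(S)].
\end{equation}

\emph{Step 3: $r_v$ varies slowly with $v$.} First-order optimality of $\tau_v$
gives $\langle r_v,c(v,\tau_u)-c(v)\rangle\ge0$ for every $u$. The triangle
inequality gives $c_s(v,\tau_u)\le c_s(u)+\lambda\rho(u,v)$. Hence
\[
 \langle r_v,c(v)-c(u)\rangle\le\lambda\rho(u,v).
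\]
Add the same inequality with $u$ and $v$ exchanged. The vectors $c(v)-\log r_v$
and $c(u)-\log r_u$ are constant, so they are orthogonal to $r_v-r_u$. With
$J(a,b)=(a-b)\log(a/b)$, we obtain
$\sum_sJ(r_v(s),r_u(s))\le2\lambda\rho(u,v)$. Every term is nonnegative, so
\begin{equation}\label{eq:slow}
 J(r_v(s),r_u(s))\le2\lambda\rho(u,v)\qquad\text{for all }s,u,v.
\end{equation}

\emph{Step 4: passing from $V$ to $U$.} We claim that for all $a,b>0$, writing
$J=J(a,b)$,
\begin{equation}\label{eq:scalar}
 a\le(\alpha b+\beta)(1+\kappa J).
\end{equation}
For the first choice of $(\alpha,\beta)$, the Cauchy--Schwarz inequality applied
to $\int_b^az^{-1/2}\,dz$ gives $4(\sqrt a-\sqrt b)^2\le J$. A second
application gives
\[
 a\le\big(\sqrt b+\tfrac12\sqrt J\big)^2
 \le\Big(b+\frac1{4\kappa}\Big)(1+\kappa J).
\]
For the second choice, either $a\le e^\theta b$ or $a-b\le J/\theta$. In both
cases $a\le e^\theta b+J/\theta$, which implies \eqref{eq:scalar}.

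Take logarithms in \eqref{eq:scalar} with $a=r_V(S)$ and $b=r_U(S)$. Using
$\log(1+\kappa J)\le\kappa J$ and \eqref{eq:slow},
\[
 \E[\log r_V(S)]\le\E[\log(\alpha r_U(S)+\beta)]+2\kappa\lambda\eta.
\]
The last term equals $\lambda d$. For each $u$, the vector
$(\alpha r_u+\beta)/(\alpha+k\beta)$ is a distribution on $[k]$, so the first
term on the right is at most $M$. Together with \eqref{eq:rv}, this proves
\eqref{eq:goal}.
\end{proof}

\begin{thm}\label{thm:upperk}
For all $k,n,\epsilon$, all $K>1$ and all $\theta>0$,
\[
 F(k,n,\epsilon,K)\le\log\min\Big\{1+\frac k{K-1},\
 e^\theta+\frac{4k}{\theta(K-1)}\Big\}.
\]
\end{thm}
\begin{proof}
Let $V$ be $\epsilon$-differentially private with distortion at most $\Delta$,
and let $U$ attain $L(\Delta)$. Generate them independently given $Y$. Then
$\E[\rho(U,V)]\le2\Delta$. Apply Lemma~\ref{lem:post} with $\eta=2\Delta$ and
$d=(K-1)\Delta$. The output $W$ is a post-processing of $V$, and its distortion
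is at most $K\Delta$.
\end{proof}

The proof uses only closure under post-processing, so the same bound holds for
$(\epsilon,\delta)$-differential privacy.

\subsection{An upper bound in terms of the database}

\begin{thm}\label{thm:uppern}
For all $k,n,\epsilon$ and all $K\ge1$, we have
$F(k,n,\epsilon,K)\le7\epsilon n/K$.
\end{thm}
\begin{proof}
Take $U$ and $V$ as in the previous proof. By \eqref{eq:group},
$p_{V|Y}(w|y)\le e^{\epsilon n}p_V(w)$. Hence $I(S;V)\le I(Y;V)\le\epsilon n$,
which settles the case $K\le7$.

For $K>7$, set $\lambda=\epsilon n/((K-3)\Delta)$ and draw $W$ from $G_V$, where
\[
 G_v(w)=\frac{p_V(w)e^{-\lambda\rho(v,w)}}{N(v)},\qquad
 N(v)=\sum_wp_V(w)e^{-\lambda\rho(v,w)}.
\]
This is again a post-processing of $V$. For all $v$ and $y$,
\[
 \lambda\sum_wG_v(w)\rho(v,w)\le-\log N(v)
 \le\epsilon n+\lambda\sum_wp_{V|Y}(w|y)\rho(v,w).
\]
The first inequality is $D(G_v\|p_V)\ge0$. The second follows from
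$p_V\ge e^{-\epsilon n}p_{V|Y}(\cdot|y)$ and Jensen's inequality. Average over
$(Y,V)$, and apply the triangle inequality through $f(Y)$. This gives
$\E[\rho(V,W)]\le\epsilon n/\lambda+2\Delta=(K-1)\Delta$, so the distortion of
$W$ is at most $K\Delta$.

The triangle inequality also gives $G_v(w)\le e^{2\lambda\rho(u,v)}G_u(w)$.
Consequently
\[
 I(S;W)-I(S;U)\le I(S;W|U)\le I(V;W|U)\le\E[D(G_V\|G_U)]
 \le4\lambda\Delta=\frac{4\epsilon n}{K-3}.
\]
The last expression is at most $7\epsilon n/K$ when $K>7$.
\end{proof}

\subsection{The worst-case forced leakage}

\begin{thm}\label{thm:main}
There are absolute constants $c,C>0$ such that the following hold for all
$0<\epsilon\le1$, $k\ge2$ and $K\ge2$. Write $x=k/K$.
\begin{enumerate}
\item[(a)] If $\epsilon n\ge C\log K$, then
\[
 c\min\Big\{\frac{\epsilon n}K,\log(1+x)\Big\}\le F(k,n,\epsilon,K)
 \le7\min\Big\{\frac{\epsilon n}K,\log(1+x)\Big\}.
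\]
\item[(b)] If $x\ge3$ and $\epsilon n\ge3k$, then
\[
 \big|F(k,n,\epsilon,K)-(\log x-\log\log x)\big|\le4.
\]
\end{enumerate}
Both lower bounds hold already for counting queries with $\ell_1$ distortion and
$L(\Delta)=0$.
\end{thm}
\begin{proof}
Since $K\ge2$, we have $k/(K-1)\le2x$. The upper bound in (a) follows from
Theorems~\ref{thm:upperk} and \ref{thm:uppern}, because
$\log(1+2x)\le2\log(1+x)$.

For the lower bound in (a), put $g(j)=\log(1+j/K)$. We claim that, for an
absolute constant $C_1$ and every integer $j\ge2$,
\begin{equation}\label{eq:claim}
 \epsilon n\ge C_1\big(Kg(j)+\log K\big)
 \quad\Longrightarrow\quad F(j,n,\epsilon,K)\ge2^{-14}g(j).
\end{equation}
We use Example~\ref{ex:main} with $j$ items, together with
Lemma~\ref{lem:separate}. There are two cases.

If $j\le2^{10}K$, take the prior of Theorem~\ref{thm:lower}(b) with
$t=j/(2^{10}K)$. This is allowed since $128e<2^{10}$. The leakage is at least
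$t/16\ge2^{-14}g(j)$. The right side of \eqref{eq:size} is at most
$2\log(2^{j+9}K)$. In this range $2\le j\le150Kg(j)$, so \eqref{eq:size} holds
when $C_1$ is large enough.

If $j>2^{10}K$, take $t=1$ and $m=\lceil11K\rceil\le12K$. Then
$2e^\epsilon K/m\le1/2$. By Theorem~\ref{thm:lower}(a), the leakage is at least
$\frac12\log(j/(48K))\ge g(j)/5$. The right side of \eqref{eq:size} is at most
$2\log m+2m\log(ej/m)\le48Kg(j)$. This proves \eqref{eq:claim}.

Choose $C$ so that $\epsilon n\ge C\log K$ implies both
$\epsilon n\ge2C_1\log K$ and $\epsilon n\ge4C_1$. Let $j$ be the largest
integer in $[2,k]$ with $2C_1Kg(j)\le\epsilon n$. It exists because
$Kg(2)\le2$. By \eqref{eq:claim} and monotonicity,
$F(k,n,\epsilon,K)\ge2^{-14}g(j)$. Either $j=k$, or
$g(j)\ge g(j+1)/2>\epsilon n/(4C_1K)$. This proves (a).

For the upper bound in (b), take $\theta=\frac12\log x$ in
Theorem~\ref{thm:upperk}. Since $\log x\le\sqrt x$,
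\[
 F\le\log\Big(\sqrt x+\frac{16x}{\log x}\Big)\le\log\frac{x}{\log x}+\log17.
\]
If $x<22$, the lower bound is negative and there is nothing to prove. Otherwise
take $t=1$ and $m=\lceil6K\log x\rceil$, so that $K\le m\le7K\log x<k$.
Condition \eqref{eq:size} holds because $2\log(k2^k)\le3k$. Since
$2e^\epsilon K/m\le1/\log x$, Theorem~\ref{thm:lower}(a) gives
\[
 F\ge\Big(1-\frac1{\log x}\Big)\log\frac km-\log2
 \ge\log\frac km-1-\log2\ge\log\frac x{\log x}-\log(14e).
\]
Both $\log17$ and $\log(14e)$ are less than $4$.
\end{proof}

For fixed $K$ and $k$ exponential in $\epsilon n$, part (a) gives a forced
leakage of order $\epsilon n$. Up to a constant, differential privacy can thus
force the most that it ever permits, on an instance where zero leakage is
possible. For fixed $k$ and large $n$, the forced leakage decays only as $1/K$.

\begin{remark}\label{rem:op}
The same bounds describe mappings that see only $f(Y)$, which is the output
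perturbation setting of \cite{CF,WBI}. Apply Lemma~\ref{lem:post} with
$V=f(Y)$, $\eta=\Delta$ and $d=K\Delta$. It shows that such a mapping can have
distortion at most $K\Delta$ and leakage at most $L(\Delta)+\log(1+k/(2K))$. In
Example~\ref{ex:main} these mappings satisfy \eqref{eq:blind1} with
$\epsilon=\delta=0$, so Theorem~\ref{thm:lower} applies to them for every $n$.
By the two cases above, their worst-case excess leakage is
$\Theta(\log(1+k/K))$ for $k,K\ge2$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:upperk} fails for general distortion functions. Let $Y_1$ be
uniform on $\{1,2\}$, and let all other entries equal an independent uniform
$S\in[k]$. Give cost $0$ to the two answers $(1,Y_1)$ and $(2,S)$, and cost $1$
to all others. The first answer has zero leakage. The exponential mechanism
produces the second with probability tending to one as $n\to\infty$. Under
$\epsilon$-differential privacy, the answer $(1,Y_1)$ is at most $e^\epsilon$
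times as likely as the wrong answer $(1,3-Y_1)$. Hence any such mapping with
vanishing distortion leaks $\log k-o(1)$.
\end{remark}

\section{Comparison of privacy metrics}\label{sec:compare}

Calmon and Fawaz introduced two further metrics \cite{CF}. One is the maximum
information leakage, $\max_u[H(S)-H(S|U=u)]$. The other is the information
privacy level, $\max_{s,u}|\log(p_{S|U}(s|u)/p_S(s))|$. Each is at least
$I(S;U)$, and each vanishes when $U$ is independent of $S$. The separation in
Lemma~\ref{lem:separate} and Theorem~\ref{thm:lower} therefore holds for both.

Our upper bounds in Section~\ref{sec:results} concern only the average leakage.
We now ask for exact independence, which controls all three metrics. It can be
reached by spending a second privacy budget on access to $S$.

\begin{thm}\label{thm:perfect}
Suppose that $L(\Delta)=0$, $L_\epsilon(\Delta)<\infty$ and
$p_{\min}=\min_sp_S(s)>0$. Then
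\[
 L_{2\epsilon}(K\Delta)=0\qquad\text{for}\qquad
 K=\frac{9}{p_{\min}\tanh(\epsilon/2)}.
\]
\end{thm}
\begin{proof}
Take $U$ and $V$ as in the proof of Theorem~\ref{thm:upperk}. Now $U$ is
independent of $S$. Let $\mathcal T$ be the polytope of channels $T(w|v,s)$ such
that $T(w|v,s)\le e^\epsilon T(w|v,s')$ for all $w,v,s,s'$. If $W$ is drawn from
$T(\cdot|V,S)$ with $T\in\mathcal T$, then
$p_{W|Y}(w|y)=\sum_vp_{V|Y}(v|y)T(w|v,\sigma(y))$ is
$2\epsilon$-differentially private.

Minimize $\E[\rho(V,W)]$ over $T\in\mathcal T$ subject to $p_{S,W}=p_Sp_W$.
Since $p_S$ is fixed, this is a linear program, and a constant output is
feasible. By duality its value is
\begin{equation}\label{eq:dual}
 \max_\mu\min_{T\in\mathcal T}\E[\rho(V,W)+\mu_S(W)],
\end{equation}
where $\mu$ ranges over real arrays with $\sum_sp_S(s)\mu_s(w)=0$ for every $w$.

Fix such a $\mu$. We choose $T$ by averaging minimizers of a random linear
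functional, as in the construction of the Steiner point. Let
$\gamma=\tanh(\epsilon/2)$, and let $Z$ be uniform on the cube
$[1-\gamma,1+\gamma]^k$. For $z$ in the cube, put
\[
 \psi_v(z)=\min_w\sum_sp_S(s)z_s\big[\rho(v,w)+\mu_s(w)\big],
\]
and let $w_v(z)$ be the first minimizer in a fixed ordering of $\calU$. Define
\[
 T(w|v,s)=\E\big[Z_s\one\{w_v(Z)=w\}\big].
\]
This is a channel because $\E[Z_s]=1$. It lies in $\mathcal T$ because
$(1+\gamma)/(1-\gamma)=e^\epsilon$. Its objective value in \eqref{eq:dual} is
$\E[b_S(V)]$, where
\[
 b_s(v)=\sum_wT(w|v,s)\big[\rho(v,w)+\mu_s(w)\big].
\]

We need two properties of $b$. First, taking $w=v$ in the definition of $\psi_v$
gives
\[
 \sum_sp_S(s)b_s(v)=\E[\psi_v(Z)]\le\sum_sp_S(s)\mu_s(v)=0.
\]
Since $U$ is independent of $S$, it follows that $\E[b_S(U)]\le0$.

Second, each $b_s$ is Lipschitz. The function $\psi_v$ is a minimum of finitely
many linear functions, and almost everywhere its gradient is that of the
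function selected by $w_v(z)$. Hence
$p_S(s)b_s(v)=\E[Z_s\,\partial_s\psi_v(Z)]$. Let $h=\psi_v-\psi_u$. The triangle
inequality gives $|h|\le2\rho(u,v)$ on the cube. Integrating by parts in the
coordinate $z_s$,
\[
 \E[Z_s\,\partial_sh(Z)]
 =\frac1{2\gamma}\E\Big[(1+\gamma)h\big|_{z_s=1+\gamma}
 -(1-\gamma)h\big|_{z_s=1-\gamma}\Big]-\E[h(Z)].
\]
The absolute value of the right side is at most
$2(1/\gamma+1)\rho(u,v)\le4\rho(u,v)/\gamma$. Thus
$|b_s(v)-b_s(u)|\le4\rho(u,v)/(\gamma p_{\min})$.

Combining the two properties,
\[
 \E[b_S(V)]\le\E[b_S(U)]+\frac{4\,\E[\rho(U,V)]}{\gamma p_{\min}}
 \le\frac{8\Delta}{\gamma p_{\min}}.
\]
This bounds \eqref{eq:dual}. An optimal solution of the linear program therefore
gives an output independent of $S$, with distortion at most
$\Delta+8\Delta/(\gamma p_{\min})\le K\Delta$.
\end{proof}

For a uniform secret and $\epsilon\le1$, the factor in
Theorem~\ref{thm:perfect} is $O(k/\epsilon)$. Our example shows that this order
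is needed.

\begin{thm}\label{thm:perfectlower}
Let $k\ge2$ and $\epsilon>0$. In Example~\ref{ex:main}, take $m=1$, $\pi$
uniform and $t=e^{-\epsilon}\sinh(\epsilon)/k$. Then $S$ is uniform, and for
every $n$,
\[
 L_\epsilon(K\Delta)=0\quad\Longrightarrow\quad
 K\ge\frac{k-1}{6\sinh\epsilon}.
\]
\end{thm}
\begin{proof}
Uniformity follows from \eqref{eq:joint}. Put $p_0=(1-t)/k$. Given $A$, the
secret equals the single element of $A$ with probability $t+p_0$, and equals
each other item with probability $p_0$. For a mapping that attains
$L_\epsilon(K\Delta)=0$, inequalities \eqref{eq:blind1} and \eqref{eq:blind2}
give
\[
 \Pr(S\in A\setminus B)\le e^\epsilon(t+p_0)R,\qquad
 \Pr(S\in B\setminus A)\ge e^{-\epsilon}p_0R.
\]
The singleton $B$ is independent of $S$, so $\Pr(S\in B)=1/k$. Therefore
\[
 t\,\frac{k-1}k=\Pr(S\in A)-\Pr(S\in B)
 \le\big(e^\epsilon t+2p_0\sinh\epsilon\big)R
 \le\frac{3\sinh\epsilon}k\cdot2Kt.\qedhere
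\]
\end{proof}

Apply Theorem~\ref{thm:perfectlower} with $2\epsilon$ in place of $\epsilon$,
and take $n$ large enough for \eqref{eq:size} to hold at level $\epsilon$. The
resulting instance satisfies the hypotheses of Theorem~\ref{thm:perfect}, and
$L_{2\epsilon}(K\Delta)=0$ requires $K\ge(k-1)/(6\sinh2\epsilon)$. For uniform
secrets and $\epsilon\le1$, the worst-case factor is thus $\Theta(k/\epsilon)$.

\section{Conclusions}\label{sec:concl}

We showed that differential privacy and privacy against statistical inference
can conflict even when each is cheap alone. On counting queries with a strongly
correlated prior, requiring differential privacy can raise the optimal leakage
about one entry from zero to almost the entire entropy of the secret. For metric
distortions and $\epsilon\le1$, we determined the worst case of this effect up
to constant factors, in the range of Theorem~\ref{thm:main}. In that range,
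post-processing a differentially private output with knowledge of the prior is a
worst-case optimal remedy, up to constants. The corresponding upper bounds for
maximum information leakage and information privacy, short of exact
independence, remain open.

\end{document}
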